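\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Fc{{\mathcal F}}
\def\Tc{{\mathcal T}}
\def\eps{\varepsilon}

\begin{document}
\title{When Does a Sophisticated Agent Start?\\ Trailing Stops and a Threshold for Equilibrium Stopping\\ under Probability Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
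\maketitle

\begin{abstract}
Under the usual inverse $S$-shaped probability distortions, a sophisticated agent who uses two-threshold strategies never starts a gamble. We show that this conclusion can reverse once he remembers the running maximum, and we identify when. The state is a one-dimensional diffusion, the payoff has a positive continuous derivative, and the distortion $w$ is inverse $S$-shaped. Put $\kappa(w)=\int_0^1 w(p)p^{-1}dp$. If $\kappa(w)>1$, then from every initial state some trailing stop with arbitrarily small range is a strict equilibrium, whatever the drift and the risk aversion. This covers all Tversky--Kahneman and all one-parameter Prelec distortions. If $\kappa(w)<1$, and either $w'(1-)=\infty$ or the payoff is concave in natural scale, then every equilibrium with bounded range that depends only on the state and its maximum stops at once. The same holds for arbitrary stopping times with bounded range in a Brownian filtration if, in addition, $w$ lies below a concave--affine distortion $v$ with $\kappa(v)<1$. An example shows that this last condition cannot be dropped in general.
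\end{abstract}

\section{Introduction}

When to sell an asset, or when to leave a casino, is a decision that can be revised at every instant. If the decision maker distorts probabilities, as in rank-dependent utility \citep{Q82} or cumulative prospect theory \citep{TK92}, he will usually want to revise it. The weight he attaches to an outcome is a nonlinear function of its conditional probability, and that probability moves with the state. Following \cite{S55}, one distinguishes a \emph{pre-committed} agent, who can enforce his first plan, a \emph{na\"ive} agent, who keeps replanning, and a \emph{sophisticated} agent, who considers only plans that his later selves will carry out.

For the inverse $S$-shaped distortions found in experiments, the known predictions about the last two agents are stark. The na\"ive agent never stops \citep{ES15}, and the sophisticated agent never starts \citep{ES18}. The second result concerns pure Markovian strategies, which for a one-dimensional diffusion are exit times from intervals. Close to the upper end of the interval, the remaining gamble offers a likely small gain against an unlikely large loss. The agent refuses it, and the plan unravels. These results raise a basic question: can probability distortion explain why someone who understands his own behavior takes a risk and later abandons it?

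\cite{HNZ20} took up this question with a fixed-point theory of equilibrium stopping. They found equilibria that both start and end, for example when the distortion is convex. In their examples with a standard inverse $S$-shaped distortion and a power or option payoff, however, the sophisticated agent again stops at once. \cite{HH24} revisit the problem with a different equilibrium notion and with preferences that mix prospect theory and expected utility. For the other two agents, richer strategies are known to matter. Randomization can make the na\"ive agent stop \citep{HHT17}. Path dependence helps the pre-committed agent \citep{HHOZ17}, whose optimal distribution can be implemented by an Az\'ema--Yor rule; see \cite{XZ13}, \cite{HHT18} and, for unfair random walks, \cite{HZ26}. Such a rule is a \emph{trailing stop}: one quits when the state falls a prescribed distance below its running maximum.

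Our first goal is to decide when a sophisticated agent starts if he can use the running maximum. The answer is governed by the number
\begin{equation}\label{kappa}
\kappa(w):=\int_0^1\frac{w(p)}{p}\,dp=\int_0^\infty w(e^{-y})\,dy,
\end{equation}
the distorted expectation of an exponential lottery with mean one. Suppose that the payoff has a positive continuous derivative and that $w$ is inverse $S$-shaped with $w'(1-)=\infty$, as in the three standard families. Consider equilibria that depend on the state and its maximum and keep the state in a compact interval. Then
\[
\text{\emph{the agent can start if $\kappa(w)>1$, and cannot start if $\kappa(w)<1$}}
\]
(Theorems~\ref{thm:start} and~\ref{thm:reg}). Neither the diffusion nor the payoff enters this criterion. If the payoff is concave in natural scale, the condition on $w'(1-)$ is not needed, and the agent cannot start at $\kappa(w)=1$ either.

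Every distortion of \cite{TK92}, and every one-parameter distortion of \cite{P98}, has $\kappa(w)>1$. For these preferences, never starting is therefore a consequence of the restriction to two-threshold strategies. A trailing stop avoids the unraveling because the floor rises with the maximum, so the remaining gamble stays right-skewed. The stops involved can be of realistic size. For a driftless stock, concave power utility and Tversky--Kahneman exponent $1/2$, selling after a fall of any fixed percentage up to $19\%$ from the peak is a strict equilibrium.

Our second goal is to treat strategies with unrestricted memory. For all stopping times with bounded range in a Brownian filtration, we obtain the negative result when $\kappa(w)$ is replaced by $\kappa(v)$, where $v\ge w$ is first concave and then affine (Theorem~\ref{thm:all}). The criterion is thus exact over all these stopping times when $w$ itself has this form and the payoff is concave. For general inverse $S$-shaped $w$ it is not: memory beyond the maximum can sustain a gamble although $\kappa(w)<1$ (Theorem~\ref{thm:counter}). We do not determine the exact threshold for unrestricted memory in general. For Prelec's two-parameter family with curvature $1/2$, we locate the critical parameter between $\sqrt2$ and $3/2$.

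The positive result uses the classical distribution of a trailing stop \citep{L77,AY79}. The negative results have to exclude every strategy in a large class. For the first, we find a measure of the dispersion of the remaining gamble that cannot decrease from one record high to the next. For the second, we transfer the equilibrium condition from the conditional laws of the outcome to its upper tails. That step is modeled on the theorem that monotone rearrangement does not increase mean oscillation \citep{K85,SZ16}, although no result from that theory is used.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the general results, and Section~\ref{sec:app} applies them to the standard distortions and to the sale of a stock. Section~\ref{sec:conc} concludes. Technical proofs are in the appendices.

\section{Equilibrium Stopping with Memory}\label{sec:model}

Let $(\Omega,\Fc,\F,\P)$ satisfy the usual conditions, with $\Fc_0$ trivial, and let $B$ be an $\F$-Brownian motion. The state process lives in an open interval $\X$, does not reach its endpoints, and satisfies
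\[
dX_t=\Sigma(X_t)\,dB_t,\qquad X_0=x_0,
\]
where $\Sigma$ is continuous and positive. Write $M_t:=\max_{s\le t}X_s$ and $T_m:=\inf\{t\ge0:X_t=m\}$. The payoff $u:\X\to\R$ is continuously differentiable, with $u'>0$.

The absence of a drift is a normalization. A nondegenerate diffusion $S$ with continuous coefficients, scale function $s$ and payoff $U$ is covered by taking $X=s(S)$ and $u=U\circ s^{-1}$. Concavity of $u$ is the case in which an expected utility maximizer has no reason to take any bounded gamble.

The following assumption is in force throughout.

\begin{Assumption}\label{asm:w}
The distortion $w:[0,1]\to[0,1]$ is continuous and strictly increasing, with $w(0)=0$ and $w(1)=1$. There are $p_1\in(0,1)$ and $c>0$ such that $w(p)/p$ is nonincreasing on $(0,p_1]$ and $w(p)\le p-c(1-p)$ on $[p_1,1]$.
\end{Assumption}

\begin{Remark}\label{rem:S}
Call $w$ \emph{inverse $S$-shaped} if it is concave on $[0,p^*]$ and convex on $[p^*,1]$ for some $p^*\in(0,1)$, and $w(p)<p$ for some $p$. Such a distortion satisfies Assumption~\ref{asm:w}. Indeed, $w(p)/p$ is nonincreasing on $(0,p^*]$ and quasi-convex on $[p^*,1]$. Take for $p_1$ a minimizer on $[p^*,1]$, and bound $w$ by its chord over $[p_1,1]$.
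\end{Remark}

We write $w'(1-)=\infty$ when $(1-w(p))/(1-p)\to\infty$ as $p\uparrow1$.

Let $\mu$ be a law on $\X\cap[a,\infty)$ for some $a\in\X$, with tail function $G(y):=\mu((y,\infty))$. Its value to the agent is
\begin{equation}\label{J}
J(\mu):=u(a)+\int_{\X\cap[a,\infty)}w(G(y))\,u'(y)\,dy .
\end{equation}
This does not depend on $a$, and for $u\ge0$ it equals $\int_0^\infty w(\mu(u>y))\,dy$. Let $\Tc$ be the set of finite stopping times $\tau$ such that $X_{\cdot\wedge\tau}$ is bounded below by a point of $\X$. Let $\Tc_b\subset\Tc$ consist of those with \emph{bounded range}, meaning that $X_{\cdot\wedge\tau}$ stays in a compact subinterval of $\X$. Given $\tau\in\Tc$ and a stopping time $\sigma$, we denote by $\mu_\sigma$ the conditional law of $X_\tau$ given $\Fc_\sigma$.

\begin{Definition}[Equilibrium]\label{def:eq}
We call $\tau\in\Tc$ an equilibrium if, for every stopping time $\sigma$,
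\begin{equation}\label{eq}
J(\mu_\sigma)\ge u(X_\sigma)\quad\text{a.s. on }\{\sigma<\tau\}.
\end{equation}
It is strict if these inequalities are strict. It starts if $\tau>0$ a.s.; otherwise $\tau=0$ a.s., and it is trivial.
\end{Definition}

Condition \eqref{eq} says that no self who is asked to continue prefers to stop. From $\tau$ onward all selves stop, so none of them can gain by continuing alone. History-dependent equilibria of this kind are studied in discrete time, for a different objective, by \cite{NZ20}.

\begin{Remark}[Stopping Laws]\label{rem:laws}
In \cite{HNZ20}, a stopping law for a Markov process $Z$ is given by a Borel stopping region $R$. A self who continues expects to stop at $\inf\{t>0:Z_t\in R\}$. The law is an equilibrium if continuing is weakly better than stopping outside $R$, and weakly worse in $R$. Take $Z=X$ or $Z=(X,M)$. By the strong Markov property, the entry time into an equilibrium region satisfies \eqref{eq} whenever it belongs to $\Tc$. Our negative results therefore apply to their notion, and to any notion that implies \eqref{eq}. The equilibria in Theorem~\ref{thm:start} are equilibrium stopping laws in their sense.
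\end{Remark}

\begin{Definition}[Regenerative Strategies]
We call $\tau\in\Tc$ regenerative if, for every $m\ge x_0$, the conditional law $\mu_{T_m}$ is a.s.\ constant on $\{T_m\le\tau\}$.
\end{Definition}

Such a strategy forgets its past at each record high. Entry times of $X$ or of $(X,M)$ into Borel sets are regenerative. So are mixed strategies that also stop at a Poisson rate depending on $(X,M)$, in the spirit of \cite{CL20}. Between two records, a regenerative strategy may use any amount of memory and randomization.

Finally, call a compactly supported law $\mu$ with mean $m$ \emph{acceptable} if $J(\mu)\ge u(m)$. If $\tau\in\Tc_b$, then $\mu_\sigma$ has mean $X_{\sigma\wedge\tau}$ and is a Dirac mass on $\{\sigma\ge\tau\}$. Hence $\tau\in\Tc_b$ is an equilibrium exactly when every $\mu_\sigma$ is a.s.\ acceptable.

\section{Starting and Never Starting: The General Results}\label{sec:main}

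\subsection{The Case $\kappa(w)>1$: Trailing Stops}

We need two lemmas. The first is the formula of \cite{L77} in natural scale. Both are proved in Appendix~\ref{app:A}.

\begin{Lemma}\label{lem:L}
Let $m<m'$ in $\X$. Let $d>0$ be piecewise continuous on $[m,m']$ and bounded away from zero, with $\inf_z(z-d(z))\in\X$. Start $(X,M)$ at $(m-(1-q)d(m),m)$, where $q\in(0,1]$. The probability that $X$ reaches $m'$ before $M-X$ reaches $d(M)$ is $q\exp\big(-\int_m^{m'}dz/d(z)\big)$.
\end{Lemma}

\begin{Lemma}\label{lem:avg}
For $\eps>-1$ let $\kappa_\eps:=(1+\eps)\int_0^1w(p)p^{\eps-1}dp$. If $\kappa_\eps>1$, then
\[
(1+\eps)\int_0^1w(qp)\,p^{\eps-1}dp\ \ge\ q\,\kappa_\eps\qquad\text{for all }q\in(0,1].
\]
\end{Lemma}

\begin{Theorem}\label{thm:start}
Suppose $\kappa(w)>1$. For every $x_0\in\X$ and every neighborhood $N\subset\X$ of $x_0$, there are $\eps>0$ and $b>x_0$ such that
\[
\tau:=\inf\{t\ge0:\ M_t-X_t\ge\eps\,(b-M_t)\}
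\]
is a strict equilibrium that starts, belongs to $\Tc_b$, and keeps $X$ in $N$. It is induced by an equilibrium stopping law for $(X,M)$.
\end{Theorem}

\begin{proof}
By monotone convergence, $\kappa_\eps>1$ for some $\eps>0$. Put $\xi(m):=m-\eps(b-m)$. Choose $b$ so close to $x_0$ that $I:=[\xi(x_0),b]\subset N$ and
\begin{equation}\label{ratio}
\max_I u'<\kappa_\eps\min_I u' .
\end{equation}
Then $\tau>0$, the stopped process stays in $I$, and $X_\tau=\xi(M_\tau)$.

Consider a state $(x,m)$ with $x_0\le m<b$ and $\xi(m)<x\le m$. Write $\xi=\xi(m)$ and $q=(x-\xi)/(m-\xi)$. From this state, Lemma~\ref{lem:L} gives $\P[M_\tau>m']=q\big(\frac{b-m'}{b-m}\big)^{1/\eps}$ for $m\le m'<b$. Since $b-X_\tau=(1+\eps)(b-M_\tau)$, the law $\mu$ of $X_\tau$ is carried by $[\xi,b]$ and has tail
\[
G(y)=q\Big(\frac{b-y}{b-\xi}\Big)^{1/\eps},\qquad \xi\le y\le b .
\]
Substitute $y=b-(b-\xi)p^\eps$ and note that $\eps(b-\xi)=(1+\eps)(m-\xi)$. By Lemma~\ref{lem:avg},
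\[
\int_\xi^bw(G(y))\,dy=(m-\xi)(1+\eps)\int_0^1w(qp)p^{\eps-1}dp\ \ge\ \kappa_\eps(x-\xi).
\]
With \eqref{ratio}, this yields
\[
J(\mu)-u(\xi)\ \ge\ \kappa_\eps(x-\xi)\min_Iu'\ >\ u(x)-u(\xi).
\]
By the strong Markov property, $\tau$ is a strict equilibrium.

For the last claim, let $R$ consist of all states other than those just considered. From any point of $R$ we have $\inf\{t>0:(X_t,M_t)\in R\}=0$. This is clear if $m<x_0$ or $m\ge b$. If $x\le\xi(m)<m$, it holds because $M$ is constant for a while and $X$ goes below $x$ immediately. So the selves in $R$ are indifferent, and the others strictly prefer to continue.
\end{proof}

\begin{Remark}
Only the values of $u$ near $x_0$ were used. The theorem therefore also applies under cumulative prospect theory with a fixed reference point, at any state in the domain of gains near which $u'$ is positive and continuous. There $w$ is the distortion for gains.
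\end{Remark}

\subsection{The Case $\kappa(w)\le1$: Regenerative Strategies}

We now show that when $\kappa(w)$ is too small, no rule based on the maximum can replace the trailing stop.

\begin{Theorem}\label{thm:reg}
Suppose that either
\begin{itemize}
\item[(a)] $u$ is concave and $\kappa(w)\le1$, or
\item[(b)] $w'(1-)=\infty$ and $\kappa(w)<1$.
\end{itemize}
Then every regenerative equilibrium in $\Tc_b$ is trivial.
\end{Theorem}

Some condition on $u$ or on $w'(1-)$ is necessary. If $w$ has a positive continuous derivative on $[0,1]\subset\X$ and $u=w$ there, then the exit time from $(0,1)$ is an equilibrium.

The first step of the proof removes the payoff from the problem. For a continuous $k:[0,1]\to\R$ with $k(0)=k(1)=0$, and a law $\mu$ on $[a,b]$ with tail $G$, put
\[
H_k(\mu):=\int_a^bk(G(y))\,dy .
\]

\begin{Lemma}\label{lem:lin}
Let $[a,b]\subset\X$, and let $v:[0,1]\to[0,1]$ be continuous with $v\ge w$ and $v(0)=0$.
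\begin{itemize}
\item[(i)] If $u$ is concave, every acceptable law $\mu$ on $[a,b]$ satisfies $H_k(\mu)\ge0$ for $k(p)=v(p)-p$.
\item[(ii)] Suppose $w'(1-)=\infty$ and $1-v(p)\le C(1-p)$ on $[0,1]$. For each $\eta>0$ there is $m_0<b$ such that every acceptable law $\mu$ on $[a,b]$ with mean at least $m_0$ satisfies $H_k(\mu)\ge0$ for $k(p)=v(p)-p+\eta p(1-p)$.
\end{itemize}
\end{Lemma}

The proof is in Appendix~\ref{app:B}.

Call $k$ \emph{subcritical} if it is continuous, $k(0)=k(1)=0$, and $\rho(p):=k(p)/p$ has two properties. First, for some $\bar p\in(0,1)$, it is nonincreasing on $(0,\bar p]$ and negative on $[\bar p,1)$. Second, $\int_0^1\rho\le0$. In that case $\rho$ is integrable and $\rho^+$ is nonincreasing. Define
\[
\Psi(p):=-\int_p^1\rho(s)\,ds .
\]
This function is continuous on $[0,1]$, and
\begin{equation}\label{Psi}
\Psi(1)=0,\qquad \Psi>0\ \text{ on }(0,1).
\end{equation}
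Indeed, if $\rho(p)\le0$, then $\rho\le0$ on $[p,1]$ and $\rho<0$ just below $1$. If $\rho(p)>0$, then $\Psi(p)\ge\int_0^p\rho>0$.

In view of \eqref{Psi}, we use $\int\Psi(G(y))\,dy$ to measure the dispersion of a law. The next inequality says that if $H_k\ge0$, then removing an infinitesimal amount of mass below the mean does not reduce this dispersion.

\begin{Lemma}\label{lem:key}
Let $k$ be subcritical. Let $\mu$ be a law on $[a,b]$ with mean $m<b$ and with $G>0$ on $[a,b)$. If $H_k(\mu)\ge0$, then
\[
\int_a^z\rho(G(y))\,dy\le H_k(\mu)\qquad\text{for all }z\in[a,m].
\]
\end{Lemma}

\begin{proof}
Put $\theta:=\rho(G(z))$, and recall that $G$ and $\rho^+$ are nonincreasing. If $\theta\le0$, then $\rho(G(y))\le0$ for $y\le z$, and the left side is nonpositive. If $\theta>0$, then $\rho(G(y))\le\theta$ for $y<z$ and $\rho(G(y))\ge\theta$ for $z<y<b$. Therefore
\begin{align*}
H_k(\mu)-\int_a^z\rho(G(y))\,dy&=\int_a^b\rho(G(y))\big(G(y)-1_{\{y<z\}}\big)dy\\
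&\ge\theta\int_a^b\big(G(y)-1_{\{y<z\}}\big)dy=\theta(m-z)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Suppose that a regenerative equilibrium $\tau\in\Tc_b$ starts. Put $Y:=X_\tau$ and $b:=\operatorname{ess\,sup}Y$, and let $a\in\X$ be a lower bound for the stopped process. Since $X_{t\wedge\tau}=\E[Y\mid\Fc_t]$, we have $Y\le M_\tau\le b$. Also $b>x_0$, because $X$ exceeds $x_0$ immediately.

\emph{Step 1: the laws at record highs.} For $m\in[x_0,b)$, let $\pi(m):=\P[M_\tau\ge m]>0$. Let $\mu^m$ be the law of $Y$ given $\{M_\tau\ge m\}=\{T_m\le\tau\}$, and let $G_m$ be its tail. Regeneration gives $\mu_{T_m}=\mu^m$ on this event. So $\mu^m$ is acceptable and has mean $m$. It charges $(m,b]$, hence is not a Dirac mass, and therefore $\P[\tau=T_m]=0$. As $X$ exceeds $m$ immediately after $T_m$, it follows that $\P[M_\tau=m]=0$. Thus the law $\nu$ of $M_\tau$ has no atoms in $[x_0,b)$.

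\emph{Step 2: choice of $k$.} In case (a), take $k(p)=w(p)-p$. In case (b), take
\[
v(p)=\max\{w(p),\,1-C(1-p)\},
\]
with $C\ge\max\{1+c,1/(1-p_1)\}$ so large that $\kappa(v)<1$. Then $v=w$ on $[0,p_1]$, and $v(p)\le p-c(1-p)$ on $[p_1,1]$. Put $k(p)=v(p)-p+\eta p(1-p)$, where $0<\eta<\min\{c,1-\kappa(v)\}$. In both cases $k$ is subcritical, with $\bar p=p_1$. By Lemma~\ref{lem:lin}, there is $m_0\in[x_0,b)$ such that
\begin{equation}\label{Hm}
H_k(\mu^m)\ge0\qquad\text{for all }m\in[m_0,b).
\end{equation}

\emph{Step 3: monotonicity.} Define
\[
V(m):=\int_a^b\Psi(G_m(y))\,dy,\qquad g_m(y):=\P[Y>y\mid M_\tau=m],
\]
using a regular conditional distribution. Fix $m_1\in(m_0,b)$. For $m\in[m_0,m_1]$ and $y<b$,
\[
\pi(m)G_m(y)=\int_{[m,b]}g_z(y)\,\nu(dz),\qquad G_m(y)\ge\P[Y>y\vee m_1]>0 .
\]
So $m\mapsto G_m(y)$ is continuous, of bounded variation and bounded away from zero, and
\[
d_mG_m(y)=\big(G_m(y)-g_m(y)\big)\frac{\nu(dm)}{\pi(m)} .
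\]
Since $\Psi'=\rho$, the chain rule and Fubini's theorem give
\begin{equation}\label{dV}
V(m_1)-V(m_0)=\int_{m_0}^{m_1}\Big(H_k(\mu^m)-\int_a^b\rho(G_m(y))\,g_m(y)\,dy\Big)\frac{\nu(dm)}{\pi(m)} .
\end{equation}
The integrands here are bounded: $\rho(G_m)G_m=k(G_m)$, while $g_m(y)=0$ for $y\ge m$ and $G_m(y)\ge\P[Y>m_1]$ for $y<m$.

The inner integral in \eqref{dV} is the average of $\int_a^z\rho(G_m(y))\,dy$ when $z$ follows the law of $Y$ given $M_\tau=m$. For $\nu$-a.e.\ $m$, that law is carried by $[a,m]$. Hence \eqref{Hm} and Lemma~\ref{lem:key} show that $V(m_1)\ge V(m_0)$.

\emph{Step 4: contradiction.} Since $\mu^{m_0}$ is not a Dirac mass, \eqref{Psi} gives $V(m_0)>0$. By Markov's inequality, $1-G_{m_1}(y)\le(b-m_1)/(b-y)$ for $y<b$. So $V(m_1)\to0$ as $m_1\uparrow b$, by dominated convergence. This contradicts Step 3.
\end{proof}

Theorems~\ref{thm:start} and~\ref{thm:reg} combine into the criterion announced in the introduction.

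\begin{Corollary}\label{cor:reg}
Suppose that $u$ is concave, or that $w'(1-)=\infty$ and $\kappa(w)\ne1$. Then some regenerative equilibrium in $\Tc_b$ starts if and only if $\kappa(w)>1$.
\end{Corollary}

\subsection{The Case $\kappa(w)\le1$: Unrestricted Memory}

We begin with what the unraveling argument of \cite{ES18} yields for arbitrary strategies. It rules out a highest outcome that is reached with positive probability.

\begin{Proposition}\label{prop:top}
Suppose $w'(1-)=\infty$, and let $\tau\in\Tc_b$ be an equilibrium that starts. Put $b:=\operatorname{ess\,sup}X_\tau$ and $D_t:=b-X_{t\wedge\tau}$. There are $\delta,\theta\in(0,1)$ such that, for every stopping time $\sigma$ and every $n\ge1$,
\[
\P\big[b-X_\tau\le\delta^nD_\sigma\mid\Fc_\sigma\big]\le\theta^n\quad\text{a.s. on }\{\sigma<\infty,\ D_\sigma>0\}.
\]
In particular, $\P[X_\tau=b]=0$.
\end{Proposition}

The proof is in Appendix~\ref{app:B}. The proposition excludes the exit times from bounded intervals, but not the rule in Theorem~\ref{thm:start}, whose highest outcome is approached and never reached.

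Call a continuous $v:[0,1]\to[0,1]$ with $v(0)=0$ and $v(1)=1$ \emph{concave--affine} if, for some $p_2\in(0,1)$, it is concave on $[0,p_2]$, affine on $[p_2,1]$, and $v(p_2)<p_2$. We define $\kappa(v)$ by \eqref{kappa}.

The next theorem assumes that all $\F$-martingales are continuous. This holds for Brownian filtrations of any dimension. It also holds for the natural filtration of $X$, which is the one used in \cite{HNZ20}.

\begin{Theorem}\label{thm:all}
Suppose that all $\F$-martingales are continuous and that $w\le v$ for a concave--affine $v$. Suppose also that either
\begin{itemize}
\item[(a)] $u$ is concave and $\kappa(v)\le1$, or
\item[(b)] $w'(1-)=\infty$ and $\kappa(v)<1$.
\end{itemize}
Then every equilibrium in $\Tc_b$ is trivial.
\end{Theorem}

\begin{proof}
Suppose that an equilibrium $\tau\in\Tc_b$ starts. Define $Y$, $a$ and $b$ as in the proof of Theorem~\ref{thm:reg}, and let $G$ be the tail of $Y$. Put $k(p)=v(p)-p+\eta p(1-p)$, with $\eta=0$ in case (a) and $\eta>0$ small in case (b). On $[p_2,1]$ we have $v(p)-p=-c'(1-p)$ for some $c'>0$. If $\eta<c'$ and $\eta\le1-\kappa(v)$, then $k$ is subcritical, concave on each of $[0,p_2]$ and $[p_2,1]$, and nondecreasing on $[p_2,1]$.

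We claim that there is $p_0\in(0,1]$, equal to $1$ in case (a), such that
\begin{equation}\label{tails}
\int_a^bk\Big(\frac{G(y)}p\wedge1\Big)dy\ge0\qquad\text{for all }p\in(0,p_0).
\end{equation}

\emph{Step 1: a stopping time that aligns quantiles.} Fix $p\in(0,1)$. Since $\Fc_\infty$ is atomless, there are $z=z(p)\in[a,b]$ and $A\in\Fc_\infty$ with
\[
\{Y>z\}\subset A\subset\{Y\ge z\},\qquad \P[A]=p\,p_2 .
\]
The continuous martingale $\P[A\mid\Fc_t]$ starts at $pp_2$ and converges to $1_A$. Let $\sigma$ be the first time it equals $p_2$. Then $A\subset\{\sigma<\infty\}$ a.s., and optional sampling gives $\P[\sigma<\infty]=p$.

We have $H_k(\mu_\sigma)\ge0$ on $\{\sigma<\infty\}$, provided $p$ is small in case (b). In case (a), this is Lemma~\ref{lem:lin}(i). In case (b), take $\delta,\theta$ from Proposition~\ref{prop:top} and fix $n$ with $\theta^n<p_2$. As $\P[Y\ge z\mid\Fc_\sigma]\ge p_2$, the proposition forces
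\[
b-X_{\sigma\wedge\tau}\le\delta^{-n}(b-z(p)).
\]
The right side tends to $0$ as $p\downarrow0$. So Lemma~\ref{lem:lin}(ii), with $C=1/(1-p_2)$, applies for all $p$ below some $p_0>0$.

\emph{Step 2: pooling.} Let $G_\sigma$ be the tail of $\mu_\sigma$, and put $\bar G(y):=\P[Y>y\mid\sigma<\infty]$. On $\{\sigma<\infty\}$ we have $G_\sigma(y)\le p_2$ for $y\ge z$, and $G_\sigma(y)\ge p_2$ for $y<z$. For each $y$, the values of $G_\sigma(y)$ thus lie in a single interval on which $k$ is concave. Jensen's inequality gives
\[
\int_a^bk(\bar G(y))\,dy\ \ge\ \E\big[H_k(\mu_\sigma)\mid\sigma<\infty\big]\ \ge\ 0 .
\]
For $y\ge z$ we have $\bar G(y)=G(y)/p$, since $\{Y>y\}\subset A$. For $y<z$ we have $p_2\le\bar G(y)\le(G(y)/p)\wedge1$, and $k$ is nondecreasing on $[p_2,1]$. This proves \eqref{tails}.

\emph{Step 3: contradiction.} Integrate \eqref{tails} against $dp/p$. For each $y<b$, substitute $s=G(y)/p$. Since $\rho$ is integrable, Fubini's theorem applies and yields
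\[
0\le\int_a^b\int_0^{p_0}k\Big(\frac{G(y)}p\wedge1\Big)\frac{dp}p\,dy=-\int_a^b\Psi\Big(\frac{G(y)}{p_0}\wedge1\Big)dy .
\]
But $0<G<p_0$ on an interval of positive length. In case (a), this is because $Y$ is not constant. In case (b), it is because $\P[Y=b]=0$. By \eqref{Psi}, the right side is negative.
\end{proof}

\begin{Corollary}\label{cor:all}
Suppose that all $\F$-martingales are continuous, $u$ is concave, and $w$ is concave--affine. Then some equilibrium in $\Tc_b$ starts if and only if $\kappa(w)>1$.
\end{Corollary}

The restriction on the shape of $w$ in this corollary cannot be removed.

\begin{Theorem}\label{thm:counter}
Let $X$ be a Brownian motion with its natural filtration, and let $u(x)=x$. There is an inverse $S$-shaped $w$ with $\kappa(w)<1$ for which some strict equilibrium in $\Tc_b$ starts.
\end{Theorem}

The construction is in Appendix~\ref{app:C}. It is a trailing stop with occasional bonuses, whose locations are read off the past path some time in advance. Nearby bonuses are already fixed, and there are few of them. Distant ones could still lie anywhere, and an agent who overweights small probabilities values that uncertainty. By Theorem~\ref{thm:reg}, no regenerative strategy can reproduce this effect.

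\section{Application to the Standard Distortions}\label{sec:app}

\subsection{Examples: Three Parametric Families}

We treat the three inverse $S$-shaped families considered in \cite{HNZ20}. Each has $w'(1-)=\infty$. To verify Assumption~\ref{asm:w}, it is then enough to find $p_1$ such that $w(p)/p$ is nonincreasing on $(0,p_1]$ and $w(p)<p$ on $[p_1,1)$. The conclusions below hold for all $X$, $u$ and $x_0$ as in Section~\ref{sec:model}.

\begin{Example}[Tversky--Kahneman]\label{ex:TK}
Let $w(p)=p^\gamma N(p)^{-1/\gamma}$, where $N(p)=p^\gamma+(1-p)^\gamma$ and $\gamma\in(0,1)$ is such that $w$ is increasing. The ratio $w(p)/p$ decreases on $(0,1/2]$. On $[1/2,1)$ we have $N^{1/\gamma}>N\ge p^{\gamma-1}$, so $w(p)<p$. We show that $\kappa(w)>1$ for every such $\gamma$, so that the agent can always start.

If $\gamma\le1/2$, use $N(p)<1+p^\gamma$ and $2^{1/\gamma-1}\ge1/\gamma$ to get
\[
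\kappa(w)>\frac1\gamma\int_0^1(1+t)^{-1/\gamma}dt=\frac{1-2^{1-1/\gamma}}{1-\gamma}\ge1 .
\]
If $\gamma>1/2$, write $\kappa(w)=\int_0^{1/2}\big(p^{\gamma-1}+(1-p)^{\gamma-1}\big)N(p)^{-1/\gamma}dp$. Both factors decrease on $(0,1/2)$. The integral inequalities of Chebyshev and Jensen give
\[
\kappa(w)\ge\frac1\gamma\int_0^1N(p)^{-1/\gamma}dp\ge\frac1\gamma\Big(\frac{1+\gamma}2\Big)^{1/\gamma}>1,
\]
because $\gamma^\gamma<\gamma^2+1-\gamma\le(1+\gamma)/2$.

For $\gamma=1/2$, the substitution $p=\sin^2t$ gives $\kappa(w)=\sqrt2\log(1+\sqrt2)\approx1.246$.
\end{Example}

\begin{Example}[Prelec]
Let $w(p)=\exp(-\gamma(-\log p)^\alpha)$, with $0<\alpha<1$ and $\gamma>0$. In terms of $r=-\log p$, we have $\log(w(p)/p)=r-\gamma r^\alpha$. This decreases from $0$ to a minimum and then increases, so Assumption~\ref{asm:w} holds. Moreover,
\[
\kappa(w)=\gamma^{-1/\alpha}\,\Gamma(1+1/\alpha).
\]
Hence some regenerative equilibrium in $\Tc_b$ starts if $\gamma<\Gamma(1+1/\alpha)^\alpha$, and none does if $\gamma>\Gamma(1+1/\alpha)^\alpha$. The one-parameter family $\gamma=1$ always falls in the first case.

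For $\alpha=1/2$ the critical value is $\gamma=\sqrt2$. We show that, when all $\F$-martingales are continuous, no equilibrium in $\Tc_b$ starts for $\gamma\ge3/2$, whatever memory it uses. As $w$ decreases in $\gamma$, it suffices to find a majorant for $\gamma=3/2$.

With $t=\sqrt{-\log p}$, the sign of $w''$ is that of $1+\frac32t-2t^2$. So $\tilde p:=e^{-2.56}$ lies in the concave part and $p_2:=e^{-0.36}$ in the convex part. Let $v=w$ on $[0,\tilde p]$. On $[\tilde p,p_2]$, continue along the tangent
\[
v(p)=e^{-2.4}\Big(\frac{17}{32}+\frac{15}{32}\,\frac p{\tilde p}\Big),
\]
and let $v$ be affine on $[p_2,1]$ with $v(1)=1$. Since $w(p_2)<0.41<v(p_2)<0.44<p_2$, this is a concave--affine majorant of $w$. Integrating over the three pieces gives
\[
\kappa(v)<0.275+0.448+0.252<1,
\]
and Theorem~\ref{thm:all}(b) applies.
\end{Example}

\begin{Example}[Linear in Log Odds]
Let $w(p)=\delta p^\gamma/(\delta p^\gamma+(1-p)^\gamma)$, with $\delta>0$ and $0<\gamma<1$. The function $f(p):=p/w(p)=p+\delta^{-1}p^{1-\gamma}(1-p)^\gamma$ is concave, with $f(0+)=0$, $f(1)=1$ and $f'(1-)=-\infty$. Its maximizer can therefore serve as $p_1$. By the Cauchy--Schwarz inequality,
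\[
\frac1{\gamma^2}=\Big(\int_0^1p^{\gamma-1}dp\Big)^2\le\kappa(w)\int_0^1f(p)p^{2\gamma-2}dp<\kappa(w)\Big(\frac1{2\gamma}+\frac1{\delta\gamma}\Big).
\]
So the agent can start whenever $\delta\ge2\gamma/(2-\gamma)$. This includes the median estimates $\delta=0.77$, $\gamma=0.44$ of \cite{GW99}.
\end{Example}

\subsection{A Case Study: Selling a Stock}

Let $S$ be a geometric Brownian motion with drift coefficient $\mu_S$ and volatility $\sigma_S$. Assume $\beta:=1-2\mu_S/\sigma_S^2>0$, and let the utility be $U(s)=s^\theta$ with $\theta>0$. Then $X=S^\beta$ and $u(x)=x^{\theta/\beta}$. For $\theta<1$ this is the power utility example of \cite{HNZ20}. There, with any of the three families above, strategic reasoning turns an agent who never sells into one who sells immediately. The ordinary percentage trailing stop gives an equilibrium between these extremes.

\begin{Proposition}\label{prop:gbm}
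Let $\lambda\in(0,1)$ satisfy $\kappa(w)\,\lambda^{\max\{\beta,\theta\}}>1$. Then
\[
\tau_\lambda:=\inf\big\{t\ge0:\ S_t\le\lambda\max_{s\le t}S_s\big\}
\]
is a strict equilibrium, and $0<\tau_\lambda<\infty$ a.s.
\end{Proposition}

\begin{proof}
Clearly $\tau_\lambda>0$, and $\tau_\lambda<\infty$ because $X_t\to0$. Put $n=\theta/\beta$ and $\eps=1-\lambda^\beta$. Consider a state $(x,m)$ with $\xi:=(1-\eps)m<x\le m$, and let $q=(x-\xi)/(\eps m)$. By Lemma~\ref{lem:L}, the law $\mu$ of the outcome has tail $G(y)=q(y/\xi)^{-1/\eps}$ for $y\ge\xi$. Substituting $y=\xi p^{-\eps}$ and using Lemma~\ref{lem:avg} with $\kappa_0=\kappa(w)$, we get
\begin{equation}\label{gbm}
J(\mu)-u(\xi)=n\eps\xi^n\int_0^1w(qp)\,p^{-1-n\eps}dp\ \ge\ n\eps q\,\xi^n\kappa(w).
\end{equation}
On the other hand,
\[
u(x)-u(\xi)\le n(x-\xi)\max\{\xi^{n-1},m^{n-1}\}=n\eps q\,\xi^n\lambda^{-\max\{\beta,\theta\}},
\]
which is strictly smaller.
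\end{proof}

Take $\mu_S=0$, $\theta\le1$ and the Tversky--Kahneman distortion with $\gamma=1/2$. By Example~\ref{ex:TK}, every $\lambda\in[0.81,1)$ qualifies. The values in \eqref{gbm} are finite, since $w(p)\le\sqrt p$. Each self who holds the stock is strictly better off than under immediate sale.

\begin{Remark}
The bounded range in Theorems~\ref{thm:reg} and~\ref{thm:all} is needed. Let $\theta=\beta$, so that $u$ is linear, and suppose $\lim_{p\downarrow0}w(p)/p>1$. Then $\kappa_{-\eps}>1$ for $\eps$ close to $1$. The equality in \eqref{gbm} and Lemma~\ref{lem:avg} give $J(\mu)-\xi\ge\kappa_{-\eps}(x-\xi)$. A sufficiently loose trailing stop is therefore an equilibrium, whatever the value of $\kappa(w)$.
\end{Remark}

\section{Conclusions}\label{sec:conc}

For the standard inverse $S$-shaped distortions, a sophisticated agent can sustain a bounded gamble with the help of the running maximum if his distorted expectation of an exponential lottery exceeds its mean. He cannot if it falls short. The Tversky--Kahneman and one-parameter Prelec distortions all pass this test. They are therefore consistent with an agent who has no commitment device, takes a risk voluntarily, and leaves through a trailing stop.

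Two cases are not settled here. One is $\kappa(w)=1$ with a nonconcave payoff. The other is the exact threshold for unrestricted memory when $w$ is not concave--affine. Theorems~\ref{thm:start} and~\ref{thm:all} bound that threshold from both sides, and Theorem~\ref{thm:counter} shows that it is not always given by $\kappa(w)=1$.

\appendix

\section{Proofs of Lemmas \ref{lem:L} and \ref{lem:avg}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
Let $F(z):=\exp\int_m^zdy/d(y)$. The Az\'ema--Yor process
\[
F(M_t)-(M_t-X_t)\frac{F(M_t)}{d(M_t)}
\]
is a local martingale, because $F/d$ is a bounded density of $F$. Stop it when $X$ reaches $m'$ or $M-X$ reaches $d(M)$. This time is finite, since $X$ leaves compact intervals, and the stopped process is bounded. It starts at $q$. It ends at $F(m')$ in the first case and at $0$ in the second. Optional sampling gives the formula.
\end{proof}

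\begin{proof}[Proof of Lemma~\ref{lem:avg}]
After a change of variables, the claim reads
\[
\int_0^q\frac{w(p)}p\,d(p^{1+\eps})\ge\kappa_\eps\,q^{1+\eps}.
\]
If $\kappa_\eps=\infty$, both sides are infinite. Otherwise, by Assumption~\ref{asm:w} and $\kappa_\eps>1$, the function $w(p)/p-\kappa_\eps$ is nonnegative on an initial interval and negative afterwards. Its integral over $(0,1)$ against $d(p^{1+\eps})$ is zero. Its integral over $(0,q)$ is therefore nonnegative.
\end{proof}

\section{Proofs of Lemma \ref{lem:lin} and Proposition \ref{prop:top}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $\mu$ have mean $m$ and tail $G$. By \eqref{J}, acceptability means
\begin{equation}\label{acc}
\int_m^bw(G)\,u'\,dy\ \ge\ \int_a^m(1-w(G))\,u'\,dy .
\end{equation}
Since $\int_a^bG\,dy=m-a$, we also have
\begin{equation}\label{id}
\int_a^b(v(G)-G)\,dy=\int_m^bv(G)\,dy-\int_a^m(1-v(G))\,dy .
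\end{equation}

(i) If $u$ is concave, \eqref{acc} remains true when $u'$ is replaced by $u'(m)$ and $w$ by $v$. Then \eqref{id} gives the claim.

(ii) Normalize $u'(b)=1$ and put $\eps:=\min\{\eta/(2C),1/2\}$. Choose $\delta\in(0,b-a)$ with $|u'-1|\le\eps$ on $[b-\delta,b]$. For $y<b-\delta$, Markov's inequality gives $1-G(y)\le(b-m)/\delta$. Because $w'(1-)=\infty$, there is $m_0\in(b-\delta,b)$, independent of $\mu$, such that $m\ge m_0$ implies
\[
(1-w(G(y)))\min_{[a,b]}u'\ \ge\ C(1-G(y))\ \ge\ 1-v(G(y))\qquad\text{for }a\le y<b-\delta .
\]
Hence \eqref{acc} gives $(1+\eps)\int_m^bv(G)\,dy\ge(1-\eps)\int_a^m(1-v(G))\,dy$. By \eqref{id},
\[
\int_a^b(v(G)-G)\,dy\ \ge\ -2\eps\int_a^m(1-v(G))\,dy\ \ge\ -\eta\int_a^m(1-G)\,dy .
\]
To conclude, let $Y,Y'$ be independent with law $\mu$. Then
\[
\int_a^m(1-G)\,dy=\tfrac12\E|Y-m|\le\tfrac12\E|Y-Y'|=\int_a^bG(1-G)\,dy.\qedhere
\]
\end{proof}

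\begin{proof}[Proof of Proposition~\ref{prop:top}]
Let the stopped process stay in $[a,b]$, and put $K:=\max_{[a,b]}u'/\min_{[a,b]}u'$. Choose $\eps\in(0,1)$ such that $1-w(p)\ge4K(1-p)$ for $p\ge1-\eps$. We first show that every acceptable law $\mu$ on $[a,b]$ with mean $b-D<b$ satisfies
\begin{equation}\label{one}
\mu([b-D/2,\,b])<1-\eps .
\end{equation}
Acceptability gives $u(b)-J(\mu)\le u(b)-u(b-D)$, and so $\int_a^b(1-w(G))\,dy\le KD$. If \eqref{one} failed, we would have $G\ge1-\eps$ on $[a,b-D/2)$. As $\int_a^b(1-G)\,dy=D$, this would give
\[
\int_a^b(1-w(G))\,dy\ \ge\ 4K\int_a^{b-D/2}(1-G)\,dy\ \ge\ 2KD,
\]
a contradiction.

We now iterate, as in the proof of the John--Nirenberg inequality. Put $\delta:=\eps/4$ and $\theta:=(1-\eps)/(1-\eps/2)$. On $\{\sigma<\infty,\ D_\sigma>0\}$, let $\sigma':=\inf\{t\ge\sigma:D_t=\delta D_\sigma\}$. On $\{\sigma'<\infty\}$, Markov's inequality gives
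\[
\P[b-X_\tau\le D_\sigma/2\mid\Fc_{\sigma'}]\ge1-\eps/2 .
\]
Comparing with \eqref{one} for $\mu_\sigma$, we obtain $\P[\sigma'<\infty\mid\Fc_\sigma]\le\theta$. If $b-X_\tau\le\delta^nD_\sigma$, the continuous process $D$ passes successively through $\delta D_\sigma,\dots,\delta^nD_\sigma$. Applying the bound $n$ times proves the inequality. The last assertion follows by taking $\sigma=0$ and letting $n\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:C}

Fix $n=200$ and $\theta=1/(2n)$. Since $1/12>8/n$, we can choose $\alpha\in(0,1/12)$ such that
\[
c_0:=6\alpha-\tfrac12+\theta\big(\alpha-\tfrac8n\big)>0 .
\]
Let $L$ be a large number. Below, $O(1)$ denotes quantities bounded by a constant that depends neither on $L$ nor on the history.

\medskip\noindent\emph{The distortion.} For $r\ge0$ let $k_r(p):=\min\{e^rp,1\}-p$, so that $\int_0^1k_r(p)p^{-1}dp=r$. Put
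\[
k:=\alpha k_{6L}-\frac1L\int_0^Lk_r\,dr,\qquad w(p):=p+\zeta k(p).
\]
Since $k$ is Lipschitz, we can take $\zeta>0$ so small that $w$ is strictly increasing. The function $k$ is concave on $[0,e^{-L}]$, convex on $[e^{-L},1]$, and negative just below $1$. So $w$ is inverse $S$-shaped, and
\[
\kappa(w)=1+\zeta L\big(6\alpha-\tfrac12\big)<1 .
\]
For large $L$,
\begin{equation}\label{kb}
k(p)\ge p\,(e^L-1)\big(\alpha-\tfrac1L\big)\ge p\ \text{ on }[0,e^{-L}],\qquad k(p)\ge-(1-p)\ \text{ on }[0,1].
\end{equation}
As $u(x)=x$, the value $J(\mu)$ exceeds the mean of $\mu$ by $\zeta H_k(\mu)$. We must therefore find $\tau\in\Tc_b$ with $\tau>0$ and $H_k(\mu_\sigma)>0$ on $\{\sigma<\tau\}$.

For $Y$ with law $\mu$ on $[a,b]$, define
\[
R(r):=\E[Y]+H_{k_r}(\mu)=a+\int_a^b\min\{e^rG(y),1\}\,dy .
\]
This formula shows that, for every event $A$ of probability $e^{-r}$ and every real $z$,
\begin{equation}\label{cvar}
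\E[Y\mid A]\ \le\ R(r)\ \le\ z+e^r\,\E[(Y-z)^+].
\end{equation}

\medskip\noindent\emph{The strategy.} Given labels $\iota_0,\iota_1,\ldots\in\{1,\dots,n\}$, define for $s\ge0$
\[
I_j:=\Big[\big(j+\tfrac{\iota_j-1}n\big)L,\ \big(j+\tfrac{\iota_j}n\big)L\Big],\qquad g(s):=\max_{j\ge0}\Big(\theta L-\tfrac12\operatorname{dist}(s,I_j)\Big)^+ .
\]
The $j$th bump equals $\theta L$ on $I_j$, vanishes at distance $L/n$ from $I_j$, and has integral at most $2\theta L^2/n$. The right derivative of $g$ satisfies $|g'|\le1/2$. On $[0,(j+1)L]$, both $g$ and $g'$ depend only on $\iota_0,\dots,\iota_{j+1}$. Put
\[
\ell(s):=e^{-s/L^2}(1+g'(s)),\qquad m(s):=x_0+\int_0^s\ell(t)\,dt .
\]
Define a clock $C_t$ by $m(C_t)=M_t$, and let
\[
\tau:=\inf\{t\ge0:\ M_t-X_t\ge\ell(C_t)\}.
\]

The labels are generated from the path. Call the period in which $jL\le C_t<(j+1)L$ \emph{stage $j$}. Set $\iota_0=\iota_1=\iota_2=1$. Condition on the history at the start of stage $j$, and on this stage being completed before $\tau$. The duration of the stage then has an atomless law, since it is a Brownian hitting time conditioned on an event of positive probability. Divide this law into $n$ equally likely intervals, and let $\iota_{j+3}$ be the index of the interval that occurs. Labels not determined before $\tau$ are set to $1$; they do not affect $\tau$.

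Thus $\iota_0,\dots,\iota_{j+2}$ are known throughout stage $j$, and $\tau$ is a stopping time. We have $\tau>0$, and the stopped process stays in $[x_0-\frac32,\ x_0+\frac32L^2]$.

Now fix a stopping time $\sigma$, and work conditionally on $\Fc_\sigma$ on the event $\{\sigma<\tau\}$. Let $s=C_\sigma$, let $j$ be the current stage, and put
\[
q:=1-\frac{M_\sigma-X_\sigma}{\ell(s)}\in(0,1],\qquad W:=C_\tau-s,\qquad Y:=X_\tau .
\]
Since $dm/\ell=ds$, Lemma~\ref{lem:L}, applied stage by stage, gives
\begin{equation}\label{W1}
\P[W>t]=qe^{-t},\qquad t\ge0 .
\end{equation}
In particular, $C_\tau$ is finite. The survival probability of each stage does not depend on the labels. For $i\ge j+4$, the label $\iota_i$ is generated in a stage that has not yet begun. Hence
\begin{equation}\label{W2}
\P[W>t,\ \iota_i=l]=\frac{qe^{-t}}n\qquad\text{if }i\ge j+4,\quad s+t\ge iL,\quad 1\le l\le n .
\end{equation}

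\medskip\noindent\emph{Case I: $q\le e^{-L}$.} Let $\xi:=M_\sigma-\ell(s)$. Then $\P[Y\ne\xi]\le q$, so $G(y)\le e^{-L}$ for $y\ge\xi$. By \eqref{kb},
\[
H_k(\mu_\sigma)\ \ge\ \E[(Y-\xi)^+]-\E[(Y-\xi)^-]=X_\sigma-\xi>0 .
\]

\medskip\noindent\emph{Case II: $q=e^{-d}$ with $0\le d<L$.} Measure the state from $M_\sigma$, in units of $e^{-s/L^2}$. This does not change the sign of $H_k$. Put
\[
F(t):=e^{s/L^2}\big(m(s+t)-m(s)\big),\qquad f(t):=t+g(s+t)-g(s).
\]
Then $F$ is increasing and $\frac32$-Lipschitz, $f(t)\ge t/2$, and $|F-f|\le27$ on $[0,6L]$. In the new units,
\[
F(W)-\tfrac32\le Y\le F(W),\qquad -\tfrac32\le\E[Y]\le0 .
\]

We first bound $R(r)$ from above for $r\le L$. Let $t=(r-d)^+$. Since $s+t\le(j+2)L$, the number $F(t)$ is known at time $\sigma$. Take $z=F(t)$ in \eqref{cvar} and use \eqref{W1}:
\[
R(r)\le F(t)+\tfrac32e^{r-d-t}\le f\big((r-d)^+\big)+O(1).
\]
At most four bumps meet $[s,s+L]$, and $\int_{L-d}^Lf(t)\,dt\ge dL/4$. Therefore
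\begin{equation}\label{up}
\frac1L\int_0^LR(r)\,dr\ \le\ \frac1L\int_0^{L-d}f(t)\,dt+O(1)\ \le\ \frac L2+\frac{8\theta L}n-g(s)-\frac d4+O(1).
\end{equation}

Next we bound $R(6L)$ from below. Let $t=6L-d-\log n$, which is at least $4L$ for large $L$. Then $s+t\in[iL,(i+1)L)$ for some $i\ge j+4$. Choose $l$ such that $\iota_i=l$ implies $s+t\in I_i$. By \eqref{W2}, the event $A=\{W>t,\ \iota_i=l\}$ has probability $e^{-6L}$. On $A$ we have $g(s+t)=\theta L$ and $Y\ge F(t)-\frac32$. So \eqref{cvar} gives
\begin{equation}\label{low}
R(6L)\ \ge\ 6L-d+\theta L-g(s)-O(1).
\end{equation}

Combining \eqref{up} and \eqref{low},
\begin{align*}
H_k(\mu_\sigma)&=\alpha R(6L)-\frac1L\int_0^LR(r)\,dr+(1-\alpha)\E[Y]\\
&\ge c_0L+(1-\alpha)g(s)+\big(\tfrac14-\alpha\big)d-O(1)\ \ge\ c_0L-O(1).
\end{align*}
This is positive for large $L$, uniformly in the history. Hence $\tau$ is a strict equilibrium. \qed

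\end{document}
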